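# Screened BigSurvSGD: Optimal Cox Regression for Arbitrary Covariates via Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Large time-to-event datasets can be analyzed with the Cox model by running stochastic gradient descent (SGD) on the partial likelihoods of small groups of patients. The resulting estimator is known to have mean squared error (MSE) of order $n^{-1}$ when the covariates are bounded, have a density, and the parameter is confined to a bounded set. This leaves two issues: 1) many biomedical covariates are heavy-tailed; 2) the order of the error says nothing about its constant. We resolve both by leaving out patients whose covariates exceed a slowly growing threshold. One unprojected pass of averaged SGD then has MSE $O(n^{-1})$ in **every identifiable Cox model**, with no moment, density or follow-up condition. We find the exact limit of $n\times\mathrm{MSE}$. When the groups grow slowly, no estimator has a smaller limit in the local minimax sense. Maximizing the full partial likelihood does not give the same guarantee. We show that its worst-case squared-error rate is exactly $(\log n)/n$, and that it is efficient whenever the covariates have finite variance. Finite moments of every order below two do not suffice.

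## 1 Introduction

Proportional hazards regression (Cox, 1972) is the usual way to relate a patient's features to the time of an event such as relapse or death. Its partial likelihood couples all patients through their risk sets, which is inconvenient when the data do not fit in memory. Tarkhan and Simon (2020) therefore proposed BigSurvSGD, which splits the patients into strata of size $s$ and takes one gradient step per stratum. Their main theorem gives an MSE of order $n^{-1}$. It is proved for $s=2$, bounded covariates with a Lebesgue density, and a bounded optimization domain.

The first issue with this guarantee is boundedness. Laboratory values, costs and counts of visits can have very long tails. Even the standard theory for the full partial likelihood excludes a log-normal covariate with a positive coefficient.

The second issue is the constant. It depends on a strong convexity modulus obtained by a compactness argument, so the theorem does not say how the estimator compares with the best possible one.

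In this paper, we replace all of these assumptions by identifiability, which is necessary, and we obtain the optimal constant. The algorithm needs one new step, which we call screening: a patient whose covariate vector is too long is removed from the stratum. Because the Cox model is conditional on the covariates, screening leaves the score exactly unbiased. We also determine what happens to the full partial likelihood at this level of generality. It can be slower than one pass of screened SGD.

Section 2 reviews related work. Section 3 presents the model, the algorithm, its convergence rate and its optimality. Section 4 compares it with the full partial likelihood, Section 5 gives confidence intervals, and Section 6 concludes. All proofs are in the appendices.

## 2 Related work

The closest work is that of Zeng, Tang, Ren and Ding (2024). For every fixed $s$, they prove convergence rates for projected SGD and asymptotic normality of the exact minimizer of the stratified objective. They also show that the information increases when $s$ is doubled, and that the variance approaches the information bound as $s$ grows. They assume compactly supported covariates with a density bounded below, and survival and event probabilities bounded below. Iashchinskaia and Gladin (2026) approximate the full Cox solution by a stochastic method with squared error $\tilde O(T^{-4/5})$ after $T$ steps. They assume bounded covariates, a compact domain and large risk sets.

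For the full partial likelihood, the theorems for independent patients in Tsiatis (1981) and Andersen and Gill (1982) require exponentially weighted second moments near the true parameter. Hjort and Pollard (1993) use convexity to reduce asymptotic normality to conditions on the information process and the largest covariate. Our Theorem 3(b) follows their route.

Several of our tools are established. Downweighting extreme covariates comes from robust regression; see Carroll and Pederson (1993) for logistic regression and Bednarski (1993) for the Cox model. The decomposition of the averaged iterate is due to Polyak and Juditsky (1992), with finite-sample versions by Moulines and Bach (2011) and Gadat and Panloup (2023). Bach (2014) used self-concordance to analyze unprojected SGD with bounded covariates. Likelihood bounds for counting processes in terms of Hellinger distance appear in van de Geer (1995).

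To our knowledge, no estimator was previously shown to attain the rate $n^{-1}$ in every identifiable Cox model. Our contributions are:

- We prove this rate for one pass of screened SGD, for every stratum size, with the exact constant and a finite-sample remainder (Theorem 1).
- We prove that with growing strata the constant is locally minimax among all estimators (Theorem 2).
- We find the exact worst-case rate, $(\log n)/n$, and the critical moment order, two, of the full partial likelihood (Theorem 3).
- We give confidence intervals that are valid under identifiability alone (Corollary 1).

## 3 Methodology

### 3.1 Cox proportional hazards model

A patient has covariates $x\in\mathbb R^p$, an event time $T$ and a censoring time $C\in[0,\infty]$. We assume that $T$ and $C$ are independent given $x$, and that

$$P(T>t\mid x)=\exp\{-\Lambda_0(t)e^{x^\top\beta^*}\}.\tag{1}$$

Here $\Lambda_0$ is finite, continuous and nondecreasing on $[0,\infty)$, with $\Lambda_0(0)=0$. The law of $(x,C)$ is arbitrary. We observe $n$ independent copies of $(x,y,\delta)$, where $y=\min(T,C)$ and $\delta=1\{T\le C,\ T<\infty\}$.

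Our only further assumption concerns two independent patients.

**Condition (I).** For every $v\ne0$, $\;P(\delta_1=1,\ y_1\le y_2,\ v^\top x_1\ne v^\top x_2)>0$.

If (I) fails, two different coefficient vectors give the same law of the data (Appendix A). Thus (I) cannot be weakened.

### 3.2 Estimation by maximizing the log-partial-likelihood

For a set $\mathcal D$ of patients, the log-partial-likelihood is

$$pl(\beta\mid\mathcal D)=-\sum_{i\in\mathcal D}\delta_i\log\sum_{j\in\mathcal D:\,y_j\ge y_i}e^{(x_j-x_i)^\top\beta}.\tag{2}$$

It is concave in $\beta$. We write $pl_n(\beta)$ when $\mathcal D$ is the whole sample. Cox's estimator $\hat\beta_{\rm Cox}$ is any maximizer of $pl_n$, and is set to zero if there is none.

### 3.3 Estimation using screened SGD

Choose a stratum size $s\ge2$ and a radius $R$. For a stratum of $s$ patients, define

$$\ell_{s,R}(\beta)=-\frac1s\,pl\big(\beta\mid\{i\le s:\ \|x_i\|\le R\}\big).$$

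Split the stream into $m=\lfloor n/s\rfloor$ consecutive strata, and let $\ell^{(k)}$ be this loss for stratum $k$. Fix any $\gamma>0$ and $\alpha\in(1/2,1)$, and put $\gamma_k=\gamma k^{-\alpha}$. Starting from $\hat\beta(0)=0$, compute

$$g_k=\nabla\ell^{(k)}(\hat\beta(k-1)),\qquad \hat\beta(k)=\hat\beta(k-1)-\gamma_kg_k,\qquad \tilde\beta=\frac1m\sum_{k=1}^m\hat\beta(k).\tag{3}$$

This takes one pass, $O(np+n\log s)$ operations and $O(sp)$ memory. There is no projection.

The streaming algorithm of Tarkhan and Simon corresponds to $R=\infty$ and $\alpha=1/2$. Some change to it is needed. Take $p=1$, $s=2$, $\beta^*=0$, $\Lambda_0(t)=t$, no censoring and $Ex^2=\infty$. Without screening, $|\hat\beta(1)|=\gamma|x_1-x_2|/4$. On the independent event that all later covariates lie in a large fixed interval, $\tilde\beta-\hat\beta(1)$ is bounded. Hence the MSE is infinite for every $n\ge2$.

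#### 3.3.1 Information in screened strata

The information per patient is $I_{s,R}=E\nabla^2\ell_{s,R}(\beta^*)$. To describe its limit in $s$, put

$$w(t)=1\{y\ge t\}e^{x^\top\beta^*},\qquad w^R(t)=w(t)1\{\|x\|\le R\},$$

and define the symmetric matrix $I_{\infty,R}$ by

$$v^\top I_{\infty,R}\,v=\int_0^\infty\min_{c\in\mathbb R}E\big[w^R(t)(v^\top x-c)^2\big]\,d\Lambda_0(t).\tag{4}$$

Appendix A shows that $I_{s,R}$ is nondecreasing in both $s$ and $R$, and that under (I) it is positive definite for large $R$. Therefore

$$\Sigma_s=\lim_{R\to\infty}I_{s,R}^{-1},\qquad s\in\{2,3,\dots,\infty\},$$

exists and is finite, and $\Sigma_2\succeq\Sigma_3\succeq\dots\succeq\Sigma_\infty$. If $E\|x\|^2<\infty$, then $\Sigma_\infty$ is the inverse of the usual Cox information $I_{\infty,\infty}$, which is (4) with $R=\infty$. With heavier tails, $\Sigma_s$ may be singular.

#### 3.3.2 Convergence rate

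**Theorem 1.**

*(a) For all $\varepsilon,\mu,B>0$ there are $\eta>0$ and $K<\infty$, depending only on $(\gamma,\alpha,\varepsilon,\mu,B)$, with the following property. For every $p$, $s\ge2$, $m\ge1$ and $1\le R\le m^\eta$, and every model (1) with $\|\beta^*\|\le B$ and $I_{s,R}\succeq\mu\,\mathrm{Id}$,*

$$\left|\big(E\|\tilde\beta-\beta^*\|^2\big)^{1/2}-\Big(\frac{\operatorname{tr}I_{s,R}^{-1}}{ms}\Big)^{1/2}\right|\le Km^{\varepsilon}\big(m^{-\alpha}+m^{\alpha/2-1}\big).$$

*(b) Assume (I). Run (3) with $s_n$ and $R_n$ such that*

$$s_n\to s\in\{2,3,\dots,\infty\},\qquad R_n\to\infty,\qquad s_nR_n=n^{o(1)}.\tag{5}$$

*Then $nE[(\tilde\beta-\beta^*)(\tilde\beta-\beta^*)^\top]\to\Sigma_s$. In particular,*

$$n\,E\|\tilde\beta-\beta^*\|^2\longrightarrow\operatorname{tr}\Sigma_s<\infty .$$

The tuning requires no knowledge of the model. For example, $\alpha=2/3$, $R_n=\log n$ and either a fixed $s$ or $s_n=\lceil 2+\log n\rceil$ work for all identifiable models at once. With $\alpha=2/3$, the remainder in (a) is $O(m^{-2/3+\varepsilon})$.

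#### 3.3.3 Optimality of the constant

Let $P$ denote the true model. Let $\mathcal U_r$ be the set of models $Q$ of the form (1) such that $\|\beta(Q)-\beta^*\|\le r$ and the laws of $(x,y,\delta)$ under $Q$ and $P$ are within total variation distance $r$.

**Theorem 2.** *Assume (I). For every $r>0$ and every sequence of estimators $\check\beta_n$,*

$$\liminf_{n\to\infty}\ \sup_{Q\in\mathcal U_r}nE_Q\|\check\beta_n-\beta(Q)\|^2\ge\operatorname{tr}\Sigma_\infty .$$

*If (5) holds with $s=\infty$, then*

$$\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal U_r}nE_Q\|\tilde\beta-\beta(Q)\|^2=\operatorname{tr}\Sigma_\infty .$$

The competing estimators may use the whole dataset and unlimited computation.

## 4 Comparison with the full partial likelihood

One might expect Cox's estimator to have the rate $n^{-1}$ under (I) as well. It does not.

**Theorem 3.**

*(a) Under (I), there is a constant $K$ such that, with probability tending to one, $pl_n$ has a maximizer and*
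$$\|\hat\beta_{\rm Cox}-\beta^*\|^2\le K\,\frac{\log n}{n}.$$

*(b) Under (I) and $E\|x\|^2<\infty$, $\;\sqrt n(\hat\beta_{\rm Cox}-\beta^*)\to N(0,\Sigma_\infty)$ in distribution.*

*(c) Let $b_n=o(\log n)$. There is a model satisfying (I), with $p=5$, $\Lambda_0(t)=t$, $C=1$ and $E\|x\|^q<\infty$ for every $0<q<2$, in which*

$$\limsup_{n\to\infty}P\Big(\|\hat\beta_{\rm Cox}-\beta^*\|^2>\frac{b_n}{n}\Big)\ge e^{-4}.$$

Thus the logarithm in (a) cannot be replaced by anything of smaller order, and the exponent in (b) cannot be lowered. The model in (c) is correctly specified and does not change with $n$. By Theorem 1, screened SGD has MSE $O(n^{-1})$ in that same model, even with pairs.

The failure in (c) is caused by a single low-risk patient who has an event. Three heavy-tailed covariates let the fit single out this patient, together with one event-free companion, at little cost. A fourth covariate is needed to raise the patient's risk to that of the companion. The likelihood gained in this way outweighs the cost of moving the coefficients by much more than $n^{-1/2}$.

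## 5 Inference

The gradients computed in (3) also estimate the information. Put $\hat I=(s_n/m)\sum_{k\le m}g_kg_k^\top$, which takes $O(p^2)$ further operations per stratum.

**Corollary 1.** *Under (I) and (5), for every $v\ne0$,*

$$\frac{\sqrt n\,v^\top(\tilde\beta-\beta^*)}{(v^\top\hat I^{-1}v)^{1/2}}\to N(0,1)\quad\text{in distribution}.$$

Wald intervals therefore have their nominal asymptotic coverage. This includes directions with $v^\top\Sigma_sv=0$, where the intervals shrink faster than $n^{-1/2}$.

## 6 Conclusion

After screening, the $n^{-1}$ rate of BigSurvSGD holds whenever the coefficients are identifiable. Slowly growing strata make the constant optimal as well. At this level of generality, one pass of SGD has a better worst-case rate than exact maximization of the full partial likelihood. Our results concern a correctly specified linear model, and the limits are taken with $p$ fixed. We have not run simulations, and we do not address the best choice of $R$ at a given sample size.

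# Appendix

## A Properties of the screened objective

We use the standard counting-process facts (Andersen et al., 1993, Chapters II–III). Include all covariates in the initial $\sigma$-field. The processes

$$M_i(t)=\delta_i1\{y_i\le t\}-\int_0^tw_i\,d\Lambda_0$$

are orthogonal square-integrable martingales, with $d\langle M_i\rangle=w_i\,d\Lambda_0$. In particular, for $\phi\ge0$,

$$\int_0^\infty E[w(t)\phi(x)]\,d\Lambda_0(t)=E[\delta\phi(x)].\tag{A.1}$$

Define the random symmetric matrix $J_{s,R}$ by

$$v^\top J_{s,R}\,v=\int_0^\infty q_s(t)\,d\Lambda_0(t),\qquad q_s(t)=\min_c\frac1s\sum_{i\le s}w_i^R(t)(v^\top x_i-c)^2 .$$

**Lemma 1.** *Let $s$ and $R$ be finite, $\ell=\ell_{s,R}$ and $\xi=\nabla\ell(\beta^*)$.*

*(i) For every sample, $\|\nabla\ell\|\le2R$ and $\operatorname{tr}\nabla^2\ell\le R^2$. The Hessian is positive semidefinite and $2R^3$-Lipschitz in operator norm, and*

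$$e^{-2R\|u\|}\nabla^2\ell(\beta)\preceq\nabla^2\ell(\beta+u)\preceq e^{2R\|u\|}\nabla^2\ell(\beta).\tag{A.2}$$

*(ii) $E\xi=0$ and $sE\xi\xi^\top=I_{s,R}=EJ_{s,R}$.*

*Proof.* (i) Each of the at most $s$ events contributes a term to $s\ell$. Let $\pi_j\propto e^{x_j^\top\beta}$ be the probabilities on the screened risk set of event $i$. The gradient of its term is $E_\pi x-x_i$. Its second and third derivatives are the second and third central moments of $x$ under $\pi$. Since $\|x\|\le R$ and $\|x-E_\pi x\|\le2R$, the stated bounds follow.

Replacing $\beta$ by $\beta+u$ multiplies each $\pi_j$ by a factor between $e^{-2R\|u\|}$ and $e^{2R\|u\|}$. The formula $\operatorname{Var}_\pi(v^\top x)=\min_c\sum_j\pi_j(v^\top x_j-c)^2$ then gives (A.2).

(ii) Let $\bar x(t)$ and $V(t)$ be the mean and covariance of the $x_i$ with weights $w_i^R(t)$. Set both to zero if all weights vanish. Since $\sum_iw_i^R(x_i-\bar x)=0$,

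$$-s\xi=\sum_{i:\|x_i\|\le R}\int(x_i-\bar x)\,dM_i,\qquad s\nabla^2\ell(\beta^*)=sJ_{s,R}+\sum_{i:\|x_i\|\le R}\int V\,dM_i.\tag{A.3}$$

The integrands are bounded and predictable. The first martingale has predictable covariation $sJ_{s,R}$. Taking expectations proves (ii). $\square$

**Lemma 2.**

*(i) $I_{s,R}$ is nondecreasing in $s\in\{2,\dots,\infty\}$ and in $R$.*

*(ii) As $s\to\infty$, $E\|J_{s,R}-I_{\infty,R}\|\to0$ for finite $R$. If $E\|x\|^2<\infty$, this also holds for $R=\infty$, and $I_{\infty,R}\to I_{\infty,\infty}$ as $R\to\infty$.*

*(iii) Under (I), there are $R_0\ge1$ and $\mu_0>0$ with $I_{2,R_0}\succeq\mu_0\mathrm{Id}$.*

*Proof.* Fix $v$, and let $q(t)$ be the integrand of (4).

(i) Increasing $R$ adds nonnegative terms inside the minimum. An average of $s+1$ terms is the mean of its leave-one-out averages, and the minimum of a mean is at least the mean of the minima. Hence $Eq_{s+1}\ge Eq_s$. Interchanging minimum and expectation gives $Eq_s\le q$.

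(ii) By (A.1), $E[w^R(t)(1+\|x\|^2)]$ is $\Lambda_0$-integrable. So $q$ is integrable, and for $\Lambda_0$-almost every $t$ the strong law applies to the weighted moments of orders $0$, $1$ and $2$. It gives $q_s(t)\to q(t)$ almost surely; if $Ew^R(t)=0$, both are zero. Using $Eq_s\le q$ and dominated convergence,

$$E\int|q_s-q|\,d\Lambda_0\le2E\int(q-q_s)_+\,d\Lambda_0\to0 .$$

Convergence of the matrices follows by polarization. If $E\|x\|^2<\infty$, the three population moments converge as $R\to\infty$ for almost every $t$. Monotone convergence then gives the last assertion.

(iii) The null spaces of $I_{2,R}$ decrease with $R$, so they are eventually constant. Let $v\ne0$. For large $R$, the event in (I) occurs together with $\|x_1\|,\|x_2\|\le R$ with positive probability. On that event $v^\top\nabla^2\ell_{2,R}(\beta^*)v>0$. The eventual null space is therefore $\{0\}$. $\square$

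**Necessity of (I).** Suppose that (I) fails for $v$. Then

$$\int E\big[w_1(t)1\{y_2\ge t\}1\{v^\top x_1\ne v^\top x_2\}\big]\,d\Lambda_0(t)=0 .$$

For $\Lambda_0$-almost every $t$, the variable $v^\top x$ is thus almost surely constant on $\{y\ge t\}$. These events are nested, so one constant $c$ serves for all such $t$. By (A.1), patients with $v^\top x\ne c$ almost surely have $\delta=0$ and $\Lambda_0(y)=0$. Hence $\Lambda_0(C)=0$ for them, and they are censored whatever the coefficients. For all other patients, $(\beta^*+v,e^{-c}\Lambda_0)$ gives the same hazard as $(\beta^*,\Lambda_0)$. The two models give the same law of the data. $\square$

## B Convergence rate of the screened SGD estimate

We prove Theorem 1 through two claims. Write $I=I_{s,R}$, $L=E\ell_{s,R}$, $u_k=\hat\beta(k)-\beta^*$ and $\xi_k=\nabla\ell^{(k)}(\beta^*)$. Decreasing $\mu$ if necessary, assume $\gamma\mu\le1$. Set

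$$\kappa=4+\frac{6\alpha}{1-\alpha}>10,\qquad\eta=\frac{\varepsilon}{3+\kappa/2},\qquad G=m^\eta\ge R .$$

Below, $K$ changes from line to line and depends only on $(\gamma,\alpha,\varepsilon,\mu,B)$.

By Lemma 1, $\nabla L(\beta^*)=0$. Integrating (A.2) along a segment and using $(1-e^{-z})/z\ge1/(1+z)$ gives

$$u^\top\nabla L(\beta^*+u)\ge\frac{\mu\|u\|^2}{1+2R\|u\|}\quad\text{for all }u.\tag{B.1}$$

*Claim 1: For $0\le k\le m$, $\;E\|u_k\|^4\le KG^\kappa(k+1)^{-2\alpha}$.*

*Proof.* *Step 1 (a crude bound).* Let $j\ge2$ be an integer and write $u=u_{k-1}$. Taylor's formula for $\|\cdot\|^{2j}$ and $\|g_k\|\le2G$ give a constant $c_j\ge1$, depending only on $j$, with

$$E[\|u_k\|^{2j}\mid u]\le\|u\|^{2j}-2j\gamma_k\|u\|^{2j-2}u^\top\nabla L(\beta^*+u)+c_j\big(\|u\|^{2j-2}G^2\gamma_k^2+G^{2j}\gamma_k^{2j}\big).\tag{B.2}$$

By (B.1), the right side is at most $(\|u\|^2+c_jG^2\gamma_k^2)^j$. Minkowski's inequality then yields

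$$(E\|u_k\|^{2j})^{1/j}\le B^2+c_jG^2\sum_{i\ge1}\gamma_i^2 .$$

The series converges because $\alpha>1/2$. Taking $j=2$ gives $E\|u_k\|^4\le KG^4$. Taking $j=\lceil4+1/\eta\rceil$ gives

$$E\big[\|u_k\|^41\{\|u_k\|>G^2\}\big]\le KG^{8-2j}\le Km^{-2}.\tag{B.3}$$

*Step 2 (a contraction).* Put $a_k=E\|u_k\|^4$ and $\nu=\mu/(3G^3)$. When $\|u\|\le G^2$, the right side of (B.1) is at least $\nu\|u\|^2$. So (B.2) with $j=2$ and (B.3) give

$$a_k\le a_{k-1}-4\gamma_k\nu(a_{k-1}-Km^{-2})+c_2\big(G^2\gamma_k^2\sqrt{a_{k-1}}+G^4\gamma_k^4\big).$$

We have $c_2G^2\gamma_k^2\sqrt a\le2\gamma_k\nu a+c_2^2G^4\gamma_k^3/(8\nu)$ and $m^{-2}\le\gamma_k^2/\gamma^2$. Therefore

$$a_k\le(1-2\gamma_k\nu)a_{k-1}+K_1G^7\gamma_k^3,\tag{B.4}$$

where $1-2\gamma_k\nu>0$ and $K_1$ is a constant of the same kind as $K$.

*Step 3 (induction).* Let $k_1$ be the least integer $k\ge2$ with $6/k\le\gamma_k\nu$. Then $k_1\le KG^{3/(1-\alpha)}$. For $1\le k<k_1$, Step 1 gives

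$$a_k\le KG^4k_1^{2\alpha}\gamma_k^2\le\Gamma\gamma_k^2,\qquad\Gamma=KG^\kappa .$$

Since $\kappa>10$, we can enlarge this $K$ so that $\Gamma\nu\ge K_1G^7$. For $k\ge k_1$ we have $\gamma_{k-1}^2\le(1+6/k)\gamma_k^2\le(1+\gamma_k\nu)\gamma_k^2$. If $a_{k-1}\le\Gamma\gamma_{k-1}^2$, then (B.4) gives

$$a_k\le\Gamma\gamma_k^2(1-\gamma_k\nu)+K_1G^7\gamma_k^3\le\Gamma\gamma_k^2 .$$

Together with $a_0\le B^4$, this proves the claim. $\square$

*Claim 2: Let $Z=-m^{-1}\sum_{k\le m}I^{-1}\xi_k$. Then*

$$\big(E\|\tilde\beta-\beta^*-Z\|^2\big)^{1/2}\le Km^\varepsilon(m^{-\alpha}+m^{\alpha/2-1}).\tag{B.5}$$

*Proof.* Put

$$r_k=\nabla L(\beta^*+u_{k-1})-Iu_{k-1},\qquad\zeta_k=g_k-\xi_k-\nabla L(\beta^*+u_{k-1}).$$

The update (3) can be rewritten as

$$Iu_{k-1}+\xi_k=\frac{u_{k-1}-u_k}{\gamma_k}-r_k-\zeta_k .$$

We sum over $k\le m$ and bound the three sums on the right in $L^2$, using Claim 1.

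- By summation by parts, the first sum is $u_0/\gamma_1-u_m/\gamma_m+\sum_{1\le k<m}(\gamma_{k+1}^{-1}-\gamma_k^{-1})u_k$. Since $\gamma_{k+1}^{-1}-\gamma_k^{-1}\le k^{\alpha-1}/\gamma$, its norm is at most $KG^{\kappa/4}m^{\alpha/2}$.
- Lemma 1 gives $\|r_k\|\le R^3\|u_{k-1}\|^2$. The second sum has norm at most $KG^{3+\kappa/2}m^{1-\alpha}$.
- The $\zeta_k$ are martingale differences, and $E\|\zeta_k\|^2\le E\|g_k-\xi_k\|^2\le R^4E\|u_{k-1}\|^2$. The third sum has norm at most $KG^{2+\kappa/4}m^{(1-\alpha)/2}$.

Now multiply by $I^{-1}/m$, and use $\|I^{-1}\|\le1/\mu$ and $G^{3+\kappa/2}=m^\varepsilon$. Finally, $\tilde\beta-\beta^*$ differs from $m^{-1}\sum_ku_{k-1}$ by $(u_m-u_0)/m$, whose norm is at most $KG/m$. $\square$

**Proof of Theorem 1.** By Lemma 1(ii), $EZZ^\top=I^{-1}/(ms)$. Part (a) follows from (B.5).

For (b), Lemma 2 gives $I_{s_n,R_n}\succeq\mu_0\mathrm{Id}$ for large $n$. Choose $\varepsilon<\min\{\alpha-1/2,(1-\alpha)/2\}$. By (5), $R_n\le m^\eta$ eventually, $ms_n/n\to1$, and the right side of (B.5) is $O(n^{-1/2-c})$ for some $c>0$.

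It remains to show that $I_{s_n,R_n}^{-1}\to\Sigma_s$. For finite $s$ this is the definition. For $s=\infty$, fix finite $s'\ge2$ and $R'\ge R_0$. For large $n$,

$$\Sigma_\infty\preceq I_{s_n,R_n}^{-1}\preceq I_{s',R'}^{-1}.$$

Let $s'\to\infty$, using Lemma 2(ii), and then let $R'\to\infty$. $\square$

## C Proof of local minimax optimality

**Lower bound.** We use the local asymptotic minimax theorem (van der Vaart, 2000, Theorem 8.11) in the following form. Let $(Q_h)$ be differentiable in quadratic mean at $h=0$, with nonsingular information $I$. Then, for any estimators $\check h_n$,

$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{h\in F}\ nE_{Q_{h/\sqrt n}}\|\check h_n-h/\sqrt n\|^2\ge\operatorname{tr}I^{-1}.$$

Choose $R\ge R_0$ with $P(\|x\|>R)\le r/2$. Obtain $Q_0$ from $P$ by replacing $(x,C)$ with $(0,0)$ whenever $\|x\|>R$. Its total variation distance from $P$ is at most $r/2$.

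Let $e(t)=E[w^R(t)x]/Ew^R(t)$ when $0<Ew^R(t)<\infty$, and $e(t)=0$ otherwise. Then $\|e(t)\|\le R$. Let $Q_h$ have coefficients $\beta^*+h$, baseline hazard $\exp\{-h^\top e(t)\}\,d\Lambda_0(t)$, and the same law of $(x,C)$ as $Q_0$. For one observation,

$$\log\frac{dQ_h}{dQ_0}=\delta\,h^\top(x-e(y))-\int w(t)\big[\exp\{h^\top(x-e(t))\}-1\big]\,d\Lambda_0(t).$$

This is smooth in $h$. Moreover $\|x-e(t)\|\le2R$, and $\int w\,d\Lambda_0$ is stochastically smaller than a standard exponential variable. By dominated convergence, the Fisher information is finite and continuous near $h=0$. These facts imply differentiability in quadratic mean (van der Vaart, 2000, Lemma 7.6).

The score at zero is $\int(x-e)\,dM$, whose covariance is $I_{\infty,R}$. For each fixed $h$, the model $Q_{h/\sqrt n}$ eventually lies in $\mathcal U_r$. The lower limit in Theorem 2 is therefore at least $\operatorname{tr}I_{\infty,R}^{-1}\ge\operatorname{tr}\Sigma_\infty$.

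**Upper bound.** Fix finite $s'\ge2$ and $R'\ge R_0$. By Lemma 1(i), every $Q\in\mathcal U_r$ satisfies

$$\|I_{s',R'}(Q)-I_{s',R'}(P)\|\le c'r,\qquad c'=s'R'^2+2R'^3 .$$

Take $r$ with $c'r\le\mu_0/2$. Once $s_n\ge s'$ and $R_n\ge R'$, Lemma 2(i) gives

$$I_{s_n,R_n}(Q)\succeq I_{s',R'}(P)-c'r\,\mathrm{Id}\succeq(\mu_0/2)\mathrm{Id}.$$

Theorem 1(a) thus applies uniformly on $\mathcal U_r$, with $B=\|\beta^*\|+r$ and $\varepsilon$ as in the proof of Theorem 1(b). The upper limit in $n$ is at most $\operatorname{tr}\{(I_{s',R'}(P)-c'r\,\mathrm{Id})^{-1}\}$. Let $r\downarrow0$, then $s'\to\infty$, then $R'\to\infty$. $\square$

## D Convergence rates for the full partial likelihood

### D.1 Proof of Theorem 3(a)

Take $R_0$ and $\mu_0$ from Lemma 2, and put $\rho^2=448\,p\log n/(\mu_0n)$. Assume $n$ is so large that $\rho R_0\le1$. By concavity, it suffices to show that, with probability tending to one, $pl_n(\beta^*+u)<pl_n(\beta^*)$ for all $\|u\|=\rho$.

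*Step 1 (a likelihood ratio bound).* While the risk set is nonempty, let

$$a(t)=\log\frac{\sum_jw_j(t)e^{u^\top x_j}}{\sum_jw_j(t)},\qquad f_i(t)=e^{(u^\top x_i-a(t))/2},$$

and put $f_i=1$ afterwards. Define

$$H(u)=\frac12\int\sum_iw_i(1-f_i)^2\,d\Lambda_0 .$$

Since $\sum_iw_if_i^2=\sum_iw_i$, we also have $H(u)=\int\sum_iw_i(1-f_i)\,d\Lambda_0$. The stochastic exponential of $\sum_i\int(f_i-1)\,dM_i$ is a nonnegative local martingale starting at one. Its terminal value is $e^{H(u)}\prod_{i:\delta_i=1}f_i(y_i)$. Hence, for every $u$,

$$E\Big[\exp\Big\{\tfrac12\big(pl_n(\beta^*+u)-pl_n(\beta^*)\big)+H(u)\Big\}\,\Big|\,x_1,\dots,x_n\Big]\le1.\tag{D.1}$$

Here $u$ may depend on the covariates. Taking $u=-\beta^*$ and using $pl_n(0)\ge-n\log n$ shows that $pl_n(\beta^*)>-n^3$ with probability tending to one.

*Step 2 (a lower bound on $H$).* Let $\|u\|=\rho$, and drop the terms with $\|x_i\|>R_0$ from the definition of $H$. The remaining terms have $|u^\top x_i|\le1$. Replacing $a(t)$ by the nearest point of $[-1,1]$ increases none of them. Since $(1-e^{z/2})^2\ge z^2/16$ for $|z|\le2$,

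$$H(u)\ge\frac n{32}\,u^\top J_{n,R_0}u .$$

By Lemma 2, $J_{n,R_0}\succeq(\mu_0/2)\mathrm{Id}$ with probability tending to one. On that event, $H(u)\ge7p\log n$ for all $\|u\|=\rho$.

*Step 3 (a net whose size does not depend on the tails).* Consider the affine functions

$$\beta\mapsto(x_j-x_i)^\top\beta-k/n,\qquad i,j\le n,\quad k\in\mathbb Z,\quad |k|\le n^4 .$$

There are at most $3n^6$ of them. A family of $h$ affine functions on $\mathbb R^p$ has at most $(2h+1)^p$ sign patterns in $\{-,0,+\}^h$. This follows by induction, since a new hyperplane adds at most twice the number of patterns that occur on it.

For each pattern that occurs on the sphere $\|\beta-\beta^*\|=\rho$, choose one representative on that sphere. This gives at most $(7n^6)^p$ points, which depend only on the covariates.

Let $\beta$ be on the sphere with $pl_n(\beta)>-n^3$, and let $\beta'$ be its representative. Write $d_{ij}=(x_j-x_i)^\top\beta$ and define $d'_{ij}$ likewise. Each inner sum in (2) is at least one. So $d_{ij}<n^3$ whenever $\delta_i=1$ and $y_j\ge y_i$. For such pairs, either $|d'_{ij}-d_{ij}|\le1/n$ or $d'_{ij}<-n^3$. Summing over the risk set of $i$,

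$$\sum_je^{d'_{ij}}\le e^{1/n}\sum_je^{d_{ij}}+ne^{-n^3}\le e^{2/n}\sum_je^{d_{ij}} .$$

Therefore $pl_n(\beta')\ge pl_n(\beta)-2$.

*Step 4 (a union bound).* Suppose that the events of Steps 1 and 2 hold, and that some $\beta$ on the sphere has $pl_n(\beta)\ge pl_n(\beta^*)$. At its representative, the exponential in (D.1) is at least $e^{-1}n^{7p}$. By Markov's inequality, the probability that this happens at some representative is at most $e(7n^6)^pn^{-7p}\to0$. $\square$

### D.2 Proof of Theorem 3(b)

We use three standard results.

- *Martingale central limit theorem.* Locally square-integrable martingales starting at zero have asymptotically $N(0,\sigma^2)$ terminal values if their predictable variations tend to $\sigma^2$ and, for each $\epsilon>0$, the part due to jumps larger than $\epsilon$ tends to zero, both in probability (Andersen et al., 1993, Theorem II.5.1).
- *Lenglart's inequality.* Such martingales tend to zero in probability if their predictable variations do (ibid., Section II.5.2).
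- *Convexity lemma.* Suppose that convex random functions equal $u^\top U_n+\frac12u^\top Iu+o_p(1)$ for each $u$, with $U_n$ tight and $I\succ0$. Then their minimizers equal $-I^{-1}U_n+o_p(1)$ (Hjort and Pollard, 1993).

A deterministic change of time makes $[0,\infty]$ a compact interval, so the first two apply here.

Write $\ell_n=-pl_n/n$, $I=I_{\infty,\infty}$, $J_n=J_{n,\infty}$ and $d_n=\max_{i\le n}\|x_i\|$. A finite second moment gives $d_n=o_p(\sqrt n)$. Lemma 2 gives $J_n\to I\succ0$ in probability. The identities (A.3) hold with $s=n$ and $R=\infty$.

Fix a unit vector $v$. The martingale representing $\sqrt n\,v^\top\nabla\ell_n(\beta^*)$ has predictable variation $v^\top J_nv$. Its integrands are bounded by $2d_n/\sqrt n=o_p(1)$. Hence $\sqrt n\nabla\ell_n(\beta^*)\to N(0,I)$.

The martingale representing $v^\top(\nabla^2\ell_n(\beta^*)-J_n)v$ has predictable variation at most $(d_n^2/n)\,v^\top J_nv=o_p(1)$. Hence $\nabla^2\ell_n(\beta^*)\to I$ in probability.

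Finally, (A.2) with $R=d_n$ and Taylor's formula give, for each $u$,

$$n\{\ell_n(\beta^*+u/\sqrt n)-\ell_n(\beta^*)\}=\sqrt n\,u^\top\nabla\ell_n(\beta^*)+\tfrac12u^\top Iu+o_p(1).$$

The convexity lemma and $I^{-1}=\Sigma_\infty$ finish the proof. $\square$

## E A model in which the full partial likelihood is slower

We prove Theorem 3(c). Enlarging $b_n$ if necessary, assume $b_n\ge1$.

### E.1 Construction

For a large integer $n$, define

$$N=\big\lceil e^{\sqrt{b_n\log n}}\big\rceil,\qquad\lambda=\log N,\qquad\rho=\sqrt{b_n/n},\qquad A=\frac{\lambda}{8\rho},\qquad A'=\frac{4\lambda N^2}{\rho}.$$

As $n\to\infty$, we have $N\to\infty$, $N=n^{o(1)}$ and $b_n=o(\lambda)$. With $z_j=(1,j,j^2)$, consider the following $2N$ points of $\mathbb R^5$:

$$x^{j,1}=(-\lambda,\ A,\ A'z_j),\qquad x^{j,2}=(-\lambda,\ 0,\ 2A'z_j),\qquad j=1,\dots,N.$$

Choose $n_1\ge16$ so large that, for all $n\ge n_1$, these points have norm at most $N^5\sqrt n\le n$, and $2N\le\sqrt n$. Then choose $n_k\ge n_{k-1}^3$ growing so fast that

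$$n_{k-1}^2\,b_{n_k}/\lambda(n_k)\to0.\tag{E.1}$$

Call the points built from $n=n_k$ *level $k$*, and give each of them probability $1/n_k$. The total mass of all levels is at most $\sum_kn_k^{-1/2}\le1/2$. Spread the remaining mass uniformly on the unit ball. Set $\beta^*=(1,0,0,0,0)$, $\Lambda_0(t)=t$ and $C=1$.

The uniform component ensures (I). Level $k$ contributes at most $2N(n_k)^{1+5q}n_k^{q/2-1}$ to $E\|x\|^q$. This is summable for $q<2$.

### E.2 Analysis

Take the sample size $n=n_k$ and let $k\to\infty$. Put $R=n_{k-1}$. By (E.1), $\rho R\to0$. For large $k$, the patients with $\|x\|\le R$ are exactly those from the unit ball and the levels below $k$. We call them *ordinary*.

*Step 1 (an event of probability tending to $e^{-4}$).* A level-$k$ patient has an event with probability $f=1-e^{-1/N}$. Let $\mathcal E_j$ be the event that both of the following hold:

- the sample has exactly one patient at $x^{j,1}$ and exactly one at $x^{j,2}$;
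- the first of these is the only level-$k$ patient with an event.

The $\mathcal E_j$ are disjoint, and

$$\sum_{j=1}^NP(\mathcal E_j)=N\,n(n-1)\,\frac fn\,\frac{1-f}n\Big(1-\frac{2+(2N-2)f}{n}\Big)^{n-2}\to e^{-4}.$$

With probability tending to one, there are at most $4N$ level-$k$ patients, by Chebyshev's inequality. With probability tending to one there are also none from higher levels, since $n_k\sum_{l>k}n_l^{-1/2}\to0$.

*Step 2 (the ordinary patients).* Let $\beta=\beta^*+u$ with $\|u\|\le5\rho$. Let $S(t)$ be the sum of $e^{x_i^\top\beta}$ over the ordinary patients at risk at time $t$. For large $k$, each such weight is at most $e^2$, and those from the unit ball are at least $e^{-2}$. Patients from the unit ball have event and survival probabilities bounded away from zero.

So there is an absolute constant $c\in(0,1)$ such that, with probability tending to one, there are at least $cn$ ordinary events and

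$$cn\le S(t)\le e^2n\qquad\text{for all }t\le1\text{ and }\|u\|\le5\rho .$$

The negative log-partial-likelihood of the ordinary patients alone is $n\ell_{n,R}$. By Lemma 1, its gradient at $\beta^*$ has second moment at most $nR^2$, and its Hessian has norm at most $nR^2$. By (E.1),

$$\sup_{\|u\|\le5\rho}n\,|\ell_{n,R}(\beta^*+u)-\ell_{n,R}(\beta^*)|=O_p(R\sqrt{b_n}+R^2b_n)=o_p(\lambda).\tag{E.2}$$

From now on, work on $\mathcal E_j$ and the high-probability events above. Put $\theta_1=\beta^\top x^{j,1}$ and $\theta_2=\beta^\top x^{j,2}$. Let $t_0$ be the event time of the patient at $x^{j,1}$, and let $S'(t)$ be the analogue of $S(t)$ for the level-$k$ patients. Then $-pl_n(\beta)=n\ell_{n,R}(\beta)+X(u)$, where

$$X(u)=\log\{S(t_0)+S'(t_0)\}-\theta_1+\sum_{i\text{ ordinary}}\delta_i\log\Big(1+\frac{S'(y_i)}{S(y_i)}\Big).$$

*Step 3 (every point near $\beta^*$ fits poorly).* Let $\|u\|\le\rho\le1/4$, with first two coordinates $u^{(1)}$ and $u^{(2)}$. The last three coordinates cancel in

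$$2\theta_1-\theta_2=-\lambda(1+u^{(1)})+2Au^{(2)}\le-\lambda/2 .$$

The patient at $x^{j,2}$ is at risk throughout, so $S'(t)\ge e^{\theta_2}$. By Bernoulli's inequality and $1+z\ge\sqrt z$, the sum in $X(u)$ is at least

$$cn\log\big(1+e^{\theta_2-2}/n\big)\ge\log(1+ce^{\theta_2-2})\ge\tfrac12(\theta_2-2+\log c).$$

Consequently,

$$X(u)\ge\log n+\lambda/4+\tfrac32\log c-1\qquad\text{for all }\|u\|\le\rho.\tag{E.3}$$

*Step 4 (a more distant point fits better).* Take

$$u^\circ=\Big(0,\ 4\rho,\ \frac{\lambda}{A'}\big(\tfrac12-j^2,\ 2j,\ -1\big)\Big).$$

Its last block has norm at most $\lambda(j+1)^2/A'\le\rho$, so $\|u^\circ\|\le5\rho$. Direct substitution gives

$$(\beta^*+u^\circ)^\top x^{i,1}=-\lambda(i-j)^2,\qquad(\beta^*+u^\circ)^\top x^{i,2}=-2\lambda(i-j)^2 .$$

Thus $\theta_1=0$ and $S'(t)\le2+4Ne^{-\lambda}=6$. It follows that

$$X(u^\circ)\le\log(e^2n+6)+6/c.\tag{E.4}$$

Since $\lambda\to\infty$, (E.2)–(E.4) show that

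$$pl_n(\beta^*+u^\circ)>\max_{\|u\|\le\rho}pl_n(\beta^*+u)$$

with probability at least $e^{-4}-o(1)$. On this event, no maximizer lies within $\rho=\sqrt{b_n/n}$ of $\beta^*$. By Theorem 3(a), a maximizer exists with probability tending to one. $\square$

## F Validity of the confidence intervals

We prove Corollary 1. Write $I_n=I_{s_n,R_n}$. For large $n$, $\mu_0\mathrm{Id}\preceq I_n\preceq R_n^2\mathrm{Id}$. Choose $\varepsilon$ as in the proof of Theorem 1(b). The remainder in (B.5) is then $O(n^{-1/2-c})$, and $R_n=n^{o(1)}$. Hence

$$\sqrt{ms_n}\,I_n^{1/2}(\tilde\beta-\beta^*)=-\sqrt{s_n/m}\sum_{k\le m}I_n^{-1/2}\xi_k+o_p(1).$$

The summands on the right are independent and centered, with total covariance $\mathrm{Id}$. Each has norm at most $2R_n\sqrt{s_n/(m\mu_0)}\to0$. By the Lindeberg theorem, the left side tends to $N(0,\mathrm{Id})$. Therefore

$$\sqrt n\,v^\top(\tilde\beta-\beta^*)/(v^\top I_n^{-1}v)^{1/2}\to N(0,1).$$

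Lemma 1 gives $\|g_kg_k^\top-\xi_k\xi_k^\top\|\le4R_n^3\|u_{k-1}\|$. The matrices $s_n\xi_k\xi_k^\top$ are independent, with mean $I_n$ and Frobenius norm at most $4s_nR_n^2$. By Claim 1,

$$E\|\hat I-I_n\|\le Ks_nR_n^3m^{\varepsilon-\alpha/2}+4s_nR_n^2m^{-1/2}\to0 .$$

Since $I_n\succeq\mu_0\mathrm{Id}$, we get $I_n^{-1/2}\hat II_n^{-1/2}\to\mathrm{Id}$ in probability. Thus $\hat I$ is invertible with probability tending to one, and $v^\top\hat I^{-1}v/v^\top I_n^{-1}v\to1$ in probability. $\square$
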